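# Massively Parallel Algorithms and Hardness for Single-Linkage Clustering of Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact Single-Linkage Clustering in the massively parallel (MPC) model when the input consists of $n$ independent uniform points in a torus of large fixed dimension $d$. With memory $n^\alpha$ per machine, the round complexity has a sharp threshold at $\alpha=1-6/d$. Above it, any level of the hierarchy up to the percolation radius can be computed in $O(1)$ rounds. Below it, one such level cannot be computed in $o(\log n)$ rounds, even with constant success probability, under the worst-case one cycle vs. two cycles conjecture. It follows that for every $\alpha<1$ the problem is hard on samples from a fixed distribution in a Euclidean space of constant dimension.

## 1 Introduction

### 1.1 Single-linkage clustering

Join two input points whenever their distance is at most $r$. The resulting components are the *clusters at height $r$*, and $K(r)$ denotes their number. The $k$-Single-Linkage Clustering problem ($k$-SLC) asks for a partition into $k$ parts that maximizes the minimum distance between parts. When all distances are distinct, the unique answer is the partition at a height with $K(r)=k$.

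Yaroslavtsev and Vadapalli [YV18] gave evidence that $k$-SLC needs logarithmically many parallel rounds. Their hard instances are graphs written into the coordinates by an adversary. We ask whether the adversary is needed: *is single linkage still hard on data with no structure at all?*

Our input is $n$ independent uniform points in $(\mathbb R/\mathbb Z)^d$ under $\ell_2$-distance, with $d$ fixed. Let $\lambda_c$ be the critical intensity for percolation of a Poisson process in $\mathbb R^d$ with connection radius 1. Define
$$r_c=(\lambda_c/n)^{1/d},\qquad k_n=\lceil \mathbb E K(r_c)+n^{2/3}\rceil .$$
Thus $k_n$ is the number of clusters just before a giant cluster forms. Both $k_n$ and $n-k_n$ are $\Theta(n)$.

### 1.2 Massively parallel computation

In the MPC model the input is spread over polynomially many machines, each storing $s=n^\alpha$ words of $O(\log n)$ bits. In one round a machine computes locally and exchanges at most $s$ words. The output is a cluster label for every point. Sorting, and hence grouping by a key, takes $O(1)$ rounds [GSZ11].

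We write w.h.p. for probability $1-o(1)$. Coordinates are given to $O(\log n)$ bits, which w.h.p. determines the order of all distances.

### 1.3 Our results and previous work

Throughout, $d_0\ge 20$ is a constant large enough for the percolation results quoted in Theorem 4.1. Table 1 compares our results with earlier work.

| Input | Memory | Result |
|---|---|---|
| Worst case, fixed $d$ | any $\alpha$ | $(1+\epsilon)$-approximation, $O(\log n)$ rounds [YV18] |
| Worst case, $d=\Omega(\log n)$ | any $\alpha<1$ | no $1.84$-approximation in $o(\log n)$ rounds [YV18] |
| Worst case, plane | any $\alpha$ | exact MST, $O(1)$ rounds [CZ24] |
| Worst case, fixed $d\ge3$ | $\alpha>\frac{d+1}{d+2}$ | edgewise $(1+\epsilon)$-approximate MST, $O(1)$ rounds [GWZ25] |
| **Uniform, fixed $d\ge d_0$** | $\alpha>1-6/d$ | exact for all $k\ge k_n$, $O(1)$ rounds, Thm. 2.1 |
| **Uniform, fixed $d\ge d_0$** | $\alpha<1-6/d$ | no exact $k_n$-SLC in $o(\log n)$ rounds, Thm. 3.2 |

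*Table 1: Single linkage and minimum spanning trees (MST) under $\ell_2$. Lower bounds are conditional.*

The related lower bounds in [ANOY14, CMT20, ABJ+25] are also for worst-case inputs. We know of no earlier superconstant round lower bound for single linkage on random points.

Our hardness result concerns exact clustering, and it assumes the cycle conjecture for non-uniform algorithms with polynomially many machines. Our algorithm does not cover $k<k_n$.

### 1.4 Our techniques

A box of side $L$ in high-dimensional critical percolation contains about $L^{d-6}$ spanning clusters [A97]. Both results say that a machine needs roughly one word for each of them.

The algorithm inserts the points in a constant number of random batches. After each batch the small clusters form only short chains, and the large clusters that can interact fit on one machine.

For hardness, we hide an arbitrary cycle instance inside a point set that is statistically close to uniform. There are three steps.

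1. We view the near-critical configuration as a random graph on the large clusters of a slightly sparser one. This viewpoint is familiar from work on scaling limits, such as [BBN24].
2. We cut long random walks in that graph into independent pieces, which can be strung together in any order. This combines Nummelin's splitting [Nu78] with the graph lemma behind the Balog–Szemerédi–Gowers theorem.
3. We plant more than $s$ such walks. A single planted path can be undetectable [MST19], but we need far too many to simply add them. We first *subtract* their distribution from that of the random graph. The remainder is nonnegative where it matters, because its density is an alternating independence polynomial of the kind studied by Shearer [S85].

Section 2 gives the algorithm and Section 3 the reduction. The percolation estimates used by both are proved in Section 4.

## 2 Algorithms

**Theorem 2.1.** *Fix $d\ge d_0$, $1-6/d<\alpha<1$ and $\gamma>0$. On uniform inputs, an $O(1)$-round MPC algorithm w.h.p. computes the clusters at any given height $r\le r_c$ in total space $\tilde O(n)$. It also computes the $k$-SLC for any given $k\ge k_n$ in total space $\tilde O(n^{1+\gamma})$.*

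### 2.1 Clusters near the critical height

We work on a torus of side $L$, with a small constant $0<\epsilon\le 1/100$, and put
$$V=L^d,\qquad N=L^{d-6},\qquad w=L^{\epsilon}.$$
An event is *overwhelming* if it has probability $1-L^{-\omega(1)}$. Points are *adjacent* if their distance is at most 1, and $U(A)$ is the set of locations adjacent to a point of $A$.

For a Poisson process of intensity $\lambda$, let $C$ be the cluster of a point added at the origin. Let $\tau(x)$ be the probability that points added at $0$ and $x$ are connected. We use three standard tools (see [HHLM19]).

- The *Mecke formula* turns expected sums over points into integrals.
- The *BK inequality* bounds the probability that increasing events occur on disjoint sets of points by the product of their probabilities.
- *Cluster removal*: given that certain sets are clusters, the remaining points are Poisson outside their neighbourhoods. They are therefore dominated by a fresh process.

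**Lemma 2.2.** *Let $d\ge d_0$, $\lambda_c/2\le\lambda<\lambda_c$ and $\chi=1/(\lambda_c-\lambda)$. For fixed $j$:*

*(a) $\mathbb E|C|^j=O(\chi^{2j-1})$. Hence, with overwhelming probability, all clusters have at most $w\chi^2$ points.*

*(b) $\mathbb E\min(|C|,z)=O(\sqrt{z\log z})$ for $z\ge2$. This also holds at $\lambda=\lambda_c$.*

*(c) If $\chi\le L^{O(1)}$, then with overwhelming probability all clusters have diameter at most $\sqrt{w\chi}$.*

*(d) $\sup_x\tau^{*j}(x)=O(1+(\chi^j+L^{2j})/V)$ for $j\ge 2$, $j\ne d/2$.*

*(e) If $\chi=wL^2$, then $\mathbb E|C|=\Omega(\chi)$.*

**Lemma 2.3.** *W.h.p. $K(r_c)\le k_n\le K((1-n^{-1/4})r_c)$, and all clusters at height $r_c$ have at most $n^{0.67}$ points.*

*Proof.* A point is adjacent to $O(1)$ clusters, so moving it changes $K(r)$ by $O(1)$. By the bounded differences inequality, both counts are w.h.p. within $n^{0.6}$ of their means. Their difference is at least the number of two-point clusters at height $r_c$ whose length exceeds $(1-n^{-1/4})r_c$. This number has mean $\Theta(n^{3/4})$, which gives the first claim.

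In a Poisson sample of mean size $n$, Lemma 2.2(b) bounds the expected number of points in clusters larger than $n^{0.67}$ by $\tilde O(n^{0.665})$. So w.h.p. no such cluster exists. The Poisson sample has at least $n$ points with constant probability, and the second claim follows by monotonicity. ∎

### 2.2 Sampling-based algorithm

Rescale so that $r_c=1$, that is, $V=n/\lambda_c$. Let $J=\lceil (d+1)/\epsilon\rceil$, $z_i=w^{2i-1}$ and $D_i=w^{i/2+1}$.

To *solve at scale $D$* a graph whose vertices have locations, tile the torus by cubes of side between $D$ and $2D$, using one cube if $D>L$. For each cube, one machine finds the components of the subgraph induced by that cube and its neighbours. This is correct whenever all components have diameter at most $D$ in the torus.

> **Algorithm 1: clusters at height $r\le1$.** All adjacencies here are at distance $r$.
>
> 1. Give each point a uniform mark in $[0,1]$. Let $X_i$ be the set of points with mark at least $w^{-i}$.
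> 2. Find the clusters of $X_1$ by solving at scale $D_1$.
> 3. For $i=1,\dots,J-1$:
>    - Call a cluster of $X_i$ *large* if it has at least $z_i$ points, and *small* otherwise. Call the points of $X_{i+1}\setminus X_i$ *new*.
>    - Find the components of the adjacency graph on small clusters and new points by $O(1)$ steps of label propagation.
>    - Attach each such component to one adjacent large cluster, if there is one. Join that cluster by edges to the component's other adjacent large clusters.
>    - Remove duplicate edges, locate each large cluster at one of its points, and solve this graph at scale $D_{i+1}$. This gives the clusters of $X_{i+1}$.

*Proof of Theorem 2.1.* W.h.p. $X_J$ is the whole input. For the other events, take the input to be Poisson of intensity $\lambda_c$. We show that for each $r$ they fail with probability $O(n^{-10})$. Conditioning on exactly $n$ points costs only a factor $O(\sqrt n)$. Clusters at height $r$ are contained in those at height 1, so Lemma 2.2(a)–(c) applies to them.

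With overwhelming probability, every unit ball has at most $\log^2n$ points. So all adjacencies can be listed in $O(1)$ rounds and space $\tilde O(n)$. Also with overwhelming probability, clusters of $X_i$ have $O(w^{2i+1})$ points and diameter at most $D_i$.

*Label propagation.* Consider a simple path in the graph on small clusters and new points, ending at a new point $x$. The next new point lies in $U(\{x\})$, or in $U(A)$ for an unused small cluster $A$ adjacent to $x$. There are $O(1)$ such clusters. By cluster removal, the expected number of continuations is
$$O(w^{-i})\,\mathbb E\min(|C|,z_i)\le w^{-1/3}.$$
The expected number of paths with $j+1$ new points is therefore $O(Vw^{-j/3})$. This is below $n^{-10}$ for a large constant $j$, so $O(1)$ propagation steps suffice.

*Memory.* The large clusters sent to one machine lie in a fixed region $B$ of volume
$$O(\min(L,D_{i+1})^d)=O(ND_{i+1}^6)=O(Nw^{3i+9}).$$
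Let $Y$ be the number of large clusters contained in $B$. Counting tuples of points in distinct large clusters, BK gives
$$\mathbb E[Y(Y-1)\cdots(Y-j+1)]\le\big(\lambda_c\operatorname{vol}(B)\Pr[|C|\ge z_i]/z_i\big)^j\le (Nw^{11})^j .$$
So $Y\le Nw^{12}$ with overwhelming probability. A cluster of $X_{i+1}$ contains $O(w^4)$ large clusters of $X_i$, which bounds the degrees. Each subproblem thus has size $O(Nw^{16})$, and those in Step 2 have size at most $w^{2d}$. Both are below $s$ for small $\epsilon$.

*Finding the height.* W.h.p. no two distances in $[0,1]$ are within $n^{-5}$ of each other. By Lemma 2.3, every $k\ge k_n$ then equals $K(r)$ for some multiple $r\le1$ of $n^{-5}$. By a union bound, Algorithm 1 succeeds at all these heights. An $n^\gamma$-ary search finds the right one in $O(1/\gamma)$ stages. ∎

## 3 Hardness of $k$-SLC

### 3.1 Hardness on uniform inputs

**Conjecture 3.1 (One cycle vs. two cycles).** *For every constant $\beta<1$, distinguishing a $q$-cycle from two $q/2$-cycles takes $\Omega(\log q)$ rounds with memory $q^\beta$ and $\operatorname{poly}(q)$ machines.*

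As in [RVW18], the machines in this conjecture may evaluate arbitrary functions of their memory and of shared random bits. In particular, they may be preloaded with random tables that do not depend on the input.

**Theorem 3.2.** *Assume Conjecture 3.1, and fix $d\ge d_0$, $\alpha<1-6/d$ and $p>0$. No $o(\log n)$-round MPC algorithm with memory $n^\alpha$ computes the $k_n$-SLC of $n$ uniform points with probability at least $p$ for all large $n$.*

Choose $\epsilon\le1/100$ with $\alpha d<d-6-30\epsilon$, and set
$$\delta=L^{-2},\quad t=\lfloor w^{1/3}\rfloor,\quad \ell=\lfloor w^{1/10}\rfloor,\quad m=N/w^{30},\quad b=\lceil\log\log L\rceil,\quad h=2^{d+1}d .$$
On the torus of side $L$, let $\eta$ and $\xi$ be independent Poisson processes of intensities $\lambda_c-\delta/w-\delta$ and $\delta$. Call the points of $\xi$ *sprinkled*, and let $X=\eta\cup\xi$. In Lemma 2.2, $X$ has $\chi=wL^2$ and $\eta$ has $\chi\le L^2$.

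### 3.2 The graph of large clusters

Call a cluster of $\eta$ *large* if it has at least $z=L^4/w^3$ points, and *small* otherwise. For distinct large $A,B$, let $R(A,B)$ be the set of locations adjacent to both and to no other large cluster. Put
$$M(A,B)=\delta\operatorname{vol}R(A,B),\qquad M(A,A)=0.$$
The regions for different pairs are disjoint. So, given $\eta$, the sprinkled points in them form a multigraph $G(M)$ with independent Poisson edge multiplicities of means $M(A,B)$.

**Proposition 3.3.** *W.h.p. $\eta$ has a set $\Omega$ of large clusters such that the restriction of $M$ to $\Omega$, with spectral radius $\rho$, satisfies:*

1. *$|\Omega|\le Nw^6$, and all entries are at most $L^{-1/2}$.*
2. *$\operatorname{Tr}M^{2h}\le2\log L$, and $M^{2h}(A,A)\le w^7/N$ for all $A$.*
3. *$\rho^t\ge1/2$.*
4. *Given $\eta$, w.h.p. all components of $G(M)$ have at most $w^6$ vertices.*

*Proof.* By Lemma 2.2(a), w.h.p. clusters of $X$ have at most $w^3L^4=w^6z$ points. This gives (4).

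Below, $C$ and $\tau$ refer to $\eta$. By Lemma 2.2(b),
$$\theta:=\mathbb E\min(|C|/z,1)\le\delta w^2 .$$
The expected number of large clusters is $O(V\theta/z)=O(Nw^5)$, which gives the first part of (1).

**Step 1: many long paths.** Let $\Sigma$ be the sum of the squared cluster sizes of $X$. By Lemma 2.2(e), $\mathbb E\Sigma$ is at least a constant times $VwL^2$. By cluster removal, $\operatorname{Var}\Sigma$ is at most the expected sum of fourth powers of cluster sizes. That is $O(V(wL^2)^5)=o((\mathbb E\Sigma)^2)$. So w.h.p. the number of connected pairs is at least a constant times $VwL^2$.

For each connected pair, choose a simple path with the fewest sprinkled interior points $x_1,\dots,x_j$. By minimality, it never returns to a cluster of $\eta$ after leaving it. We discard two kinds of pairs.

- *Pairs with $j\le j_0=\lceil\sqrt w\rceil+2$.* Delete each sprinkled point with probability $1/j_0$. The interior of such a path survives with probability at least $1/4$, and the thinned process has $\chi\le j_0L^2$. The expected number of these pairs is $O(Vj_0L^2)$.
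- *Pairs where some $x_i,x_{i+1}$ are joined directly or through a small cluster $A$.* The two remaining portions of the path are disjoint and avoid $A$. By cluster removal and BK, the expected number of these pairs is
$$O\big((\delta wL^2)^2\big)\Big(V+\mathbb E\sum_{A\text{ small}}(\operatorname{vol}U(A))^2\Big)=O\big(w^2V\sqrt{z\log z}\big).$$

Both bounds are $o(VwL^2)$. A cluster of $X$ contains at most $w^6L^8$ pairs. So w.h.p. at least $Nw^{-6}$ clusters of $X$ contain a remaining pair.

By BK, the expected number of sprinkled points adjacent to three large clusters is at most $\delta V\theta^3=o(Nw^{-6})$. Ignore the clusters of $X$ that contain such a point. We conclude that w.h.p. $G(M)$ has at least $Nw^{-6}/2$ vertex-disjoint paths of length $\lceil\sqrt w\rceil$.

**Step 2: small rows.** Let $f(y)$ be the probability that $0$ and $y$ are adjacent to a common large cluster. Colour each point green with probability $1/z$. A large cluster contains a green point with probability at least $1/2$. In that case some interior point of a path from $0$ to $y$ is green, or is joined to a green point off the path. BK gives $f=O(\theta\,\tau*\tau)$. By BK again and Lemma 2.2(d),
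$$\mathbb E\sum_{A,B}M(A,B)^2\le2\delta^2V\!\int f^2=O(\delta^2V\theta^2)=O(Nw^4/L^2).$$
Delete every $A$ with $\sum_BM(A,B)^2>1/L$. W.h.p. this removes $o(Nw^{-6})$ clusters, and (1) now holds.

**Step 3: the trace.** For fixed $j\ge d$, consider closed walks of length $j$ through distinct clusters. By BK and Lemma 2.2(d), their expected contribution to $\operatorname{Tr}M^j$ is at most $2\delta^jV\tau^{*j}(0)=O(1)$. So w.h.p. it is at most $\log L$ for all $d\le j\le2h$.

Let $\bar\rho=\max(1,\rho)$, $\bar M=M/\bar\rho$ and $a_j=\operatorname{Tr}\bar M^j$. Step 2 gives $\bar M^j(A,A)\le1/L$ for all $j\ge1$. A closed walk of length $2i$ that repeats a vertex splits there into two closed walks, one of length at least $i$. All eigenvalues of $\bar M$ lie in $[-1,1]$, so for even $i$ with $d\le i\le h$,
$$a_{2i}\le\bar\rho^{-2i}\log L+O(a_i/L).$$
Starting from $a_{2d}\le L^d$, we get $a_h=O(\log L)$ after $d$ doublings. One more doubling gives $\operatorname{Tr}M^{2h}\le\log L+o(\bar\rho^{2h})$. Since $\bar\rho^{2h}\le1+\operatorname{Tr}M^{2h}$, the trace is at most $2\log L$.

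**Step 4: pruning.** While some $A$ has $M^{2h}(A,A)>w^7/N$, delete it. Each deletion lowers the trace by at least $w^7/N$, so there are $o(Nw^{-6})$ of them. Let $\Omega$ be what remains. It depends only on $\eta$ and satisfies (2).

W.h.p. one of the paths from Step 1 survives. So for all but an $o(1)$ fraction of $\eta$, the conditional probability that $G(M)$ has a path of length $j=\lceil\sqrt w\rceil$ is at least $1/2$. That probability is at most $\mathbf 1^{\mathsf T}M^j\mathbf 1\le|\Omega|\rho^j$. Hence $\rho\ge\exp(-O(\log L/\sqrt w))$, which implies (3). ∎

### 3.3 Planting wires

We will define a distribution on walks in $\Omega$, called *beads*. For any two beads we will also define a distribution on *links*, which are walks from the end of the first bead to the start of the second. A *wire* consists of $\ell+1$ independent beads joined in order by conditionally independent links.

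Let $H$ be the multigraph formed by a Poisson($m$) number of independent wires, with one edge for every step. Sums of multigraphs add multiplicities.

**Proposition 3.4.** *If $M$ satisfies (1)–(4), then beads, links and a random multigraph $G_0$ independent of $H$ can be chosen so that $G_0+H$ is within total variation distance $o(1)$ of $G(M)$. Moreover, w.h.p. no vertex lies on more than $b$ wires.*

We need two lemmas.

**Lemma 3.5** ([FS11, Lemma 5.2]). *Let $\pi$ be a distribution on a finite set, and let $\sim$ be a symmetric relation of $\pi\times\pi$-measure at least $c$. There are sets $S,T$ of measure at least $c/8$ such that, for all $A\in S$ and $B\in T$, the pairs $(B',A')$ with $A\sim B'\sim A'\sim B$ have measure at least $2^{-12}c^5$.*

The cited statement is for uniform $\pi$. The general case follows by replacing each element with proportionally many copies and taking a limit.

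For the second lemma, a *trail* is a walk that uses no edge twice, where parallel edges count as different edges.

**Lemma 3.6 (Subtraction).** *Let $\mu$ be a finitely supported distribution on walks of positive length along positive entries of $M$. Let $H$ be the sum of Poisson($m$) independent samples from $\mu$, independent of $G=G(M)$. Give a trail with vertex sequence $\gamma$ the weight*
$$g(\gamma)=m\mu(\gamma)\Big/\prod_{e\in\gamma}M_e .$$
*Let $\mathcal G$ be the set of multigraphs in which the trails of each component have total weight at most 1. If $\Pr[G+H\notin\mathcal G]\le\zeta^2<1$, then there is a $G_0$ independent of $H$ such that $G_0+H$ is within distance $2\zeta$ of $G$.*

*Proof.* Let $P_G$ and $P_H$ be the two laws. Their generating functions are $\exp\sum_eM_e(y_e-1)$ and $\exp\big(m\sum_\gamma\mu(\gamma)(y^\gamma-1)\big)$, where $y^\gamma=\prod_{e\in\gamma}y_e$. Dividing these power series defines a real function $\nu$ with $\nu*P_H=P_G$. Its values are
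$$\nu(\omega)=e^mP_G(\omega)\sum_{F}\prod_{\gamma\in F}(-g(\gamma)),$$
where $F$ ranges over sets of edge-disjoint trails in $\omega$. Indeed, removing $c_e$ copies of each edge $e$ multiplies $P_G(\omega)$ by $\prod_e\omega_e(\omega_e-1)\cdots(\omega_e-c_e+1)/M_e^{c_e}$. The falling factorials count the ways to realize a given list of walks on distinct edges.

The sum over $F$ factors over the components of $\omega$. In one component, let $u_j$ be the sum of $\prod_{\gamma\in F}g(\gamma)$ over $|F|=j$. For $\omega\in\mathcal G$ we have $u_{j+1}\le u_ju_1\le u_j$, so $\sum_j(-1)^ju_j\ge0$. Thus $\nu\ge0$ on $\mathcal G$.

Let $\mathcal G_1=\{\omega:\Pr[\omega+H\in\mathcal G]\ge1-\zeta\}\subseteq\mathcal G$. Both sets are closed under deleting edges, and $P_G(\mathcal G_1)\ge1-\zeta$ by Markov's inequality. Let $\nu_1$ be the restriction of $\nu$ to $\mathcal G_1$. Then $\nu_1*P_H\le P_G$ on $\mathcal G$, with equality on $\mathcal G_1$. The mass of $\nu_1$ is therefore positive and satisfies
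$$(1-\zeta)|\nu_1|\le(\nu_1*P_H)(\mathcal G)\le1.$$
Draw $G_0$ from $\nu_1/|\nu_1|$. The law of $G_0+H$ is at least $(1-\zeta)P_G$ on $\mathcal G_1$, which proves the lemma. ∎

*Proof of Proposition 3.4.* **Step 1: a Markov chain.** Let $v$ be a nonnegative unit eigenvector of $M$ for $\rho$. On its support,
$$P(A,B)=\frac{M(A,B)v_B}{\rho\, v_A}$$
is a reversible chain with stationary law $\pi(A)=v_A^2$. Since $\rho^{2h}v_A^2\le M^{2h}(A,A)$, properties (2) and (3) give $\pi(A)\le2w^7/N$. They also give $\operatorname{Tr}P^{2h}\le4\log L$.

Let $\Omega'=\{A:\pi(A)\ge1/(Nw^7)\}$. By (1), $\pi(\Omega')\ge1-1/w$, and $P(A,B)\le3w^7L^{-1/2}$ for $A\in\Omega'$.

Let $Q(A,B)$ be the probability of moving from $A$ to $B$ in $h$ steps entirely within $\Omega'$. The function $Q(A,B)/\pi(B)$ is symmetric. Under $\pi\times\pi$ it has mean $1-o(1)$ and second moment at most $\operatorname{Tr}P^{2h}$. By Cauchy–Schwarz, it is at least $1/2$ on a set of measure at least $1/(20\log L)$. Lemma 3.5 now gives $S,T\subseteq\Omega'$ and $\beta$, with $\pi(S),\pi(T),\beta\ge(\log L)^{-O(1)}$, such that
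$$Q^3(A,B)\ge\beta\pi(B)\qquad(A\in S,\ B\in T).$$

**Step 2: beads and links.** Divide time into blocks of $3h$ steps. If a block runs from $A\in S$ to $B\in T$ within $\Omega'$, *mark* it with probability $\beta\pi(B)/Q^3(A,B)$. Given the past, a block starting in $S$ is marked and ends at $B\in T$ with probability exactly $\beta\pi(B)$. So after each marked block the chain restarts from $\pi(\cdot\mid T)$, independently of the history before that block.

Start the chain from $\pi(\cdot\mid T)$. The stretches separated by marked blocks, possibly of length zero, are then independent and identically distributed. Given these stretches, the marked blocks are independent, with laws that depend only on their endpoints. These laws are our links.

Call a stretch *good* if it stays in $\Omega'$ and has at most $w^{1/5}$ steps. A bead is a stretch conditioned to be good. In stationarity a block is marked with probability $\varrho=\beta\pi(S)\pi(T)$. By Kac's formula, a stretch has expected length $O(1/\varrho)$, and its expected number of blocks that leave $\Omega'$ is $O(1/(\varrho w))$. So it is good with probability $1-o(1/\ell)$.

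A wire therefore lies in $\Omega'$ and has at most $t$ steps. Furthermore:

$(*)$ *A wire is a prefix of the stationary chain, conditioned on an event of probability at least $\pi(T)/2\ge1/w$.*

Let $\mu$ be the law of a wire. For $\gamma=(A_0,\dots,A_j)$, telescoping the transition probabilities gives
$$\mu(\gamma)\le w\,v_{A_0}v_{A_j}\rho^{-j}\prod_{e\in\gamma}M_e .$$
Hence $g(\gamma)\le4mw^8/N=4w^{-22}$.

**Step 3: components of $G+H$ are small.** Condition on a $G$ whose components have at most $w^6$ vertices. Say that two wires *touch* if they meet a common component of $G$. By $(*)$, a random wire touches a given one with probability at most
$$w(t+1)^2w^6\cdot2w^7/N\le w^{15}/N.$$
The expected number of lists of $b+1$ wires in which each later wire touches an earlier one is at most $m(bw^{-15})^b=o(1)$. So w.h.p. each component of $G+H$ contains at most $b$ wires, and hence at most $w^7$ vertices. This also proves the last claim of the proposition.

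**Step 4: they have few cycles.** Trace at most $b$ wires one after another, and call a step *repeated* if it ends at a vertex already seen. The cycle rank of their union is at most the number of repeated steps. By $(*)$ and the bound on $P(A,B)$, there are at least $b^2$ repeated steps with probability at most
$$w^b\big(bt\cdot b(t+1)\cdot3w^7L^{-1/2}\big)^{b^2}\le w^bL^{-b^2/3}.$$
The expected number of such lists is at most $L^{db}$. So w.h.p. any $b$ wires have cycle rank below $b^2$.

Now condition on $H$ instead, and explore the component of a vertex in $G+H$. Test pairs leaving the current set one at a time. Whenever a pair carries an edge of $G$, add the whole $H$-component of the new vertex.

Suppose this ends with at most $w^7$ vertices. Apart from one edge per successful test, the number of $G$-edges in the component is dominated by a Poisson variable of mean $w^{14}L^{-1/2}$. Here we use that a Poisson variable conditioned to be positive is dominated by one plus a fresh copy. This number reaches $b$ with probability at most $L^{-b/3}$, which allows a union bound over $\Omega$.

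So w.h.p. every component has cycle rank $c\le b^2+b$. Fix a spanning tree of the component. A trail is determined by its endpoints and its sequence of oriented non-tree edges. There are thus at most $w^{14}(2c+1)^c\le w^{15}$ trails, of total weight at most $4w^{-7}$. Lemma 3.6 applies with $\zeta=o(1)$. ∎

### 3.4 The reduction

*Proof of Theorem 3.2.* Let $\mathcal A$ be such an algorithm, and take a cycle instance on $q$ vertices. Choose $L$ so that $m=4q$. Our point sets will have $n=\Theta(L^d)$ points, so $n^\alpha\le q^\beta$ for some constant $\beta<1$.

Number the $2q$ oriented edges. Let $\sigma_0$ send each one to the next oriented edge along its cycle. Then $\sigma_0^{q/2}$ is the identity exactly when there are two cycles. It suffices to compute $\sigma,\sigma^2,\dots,\sigma^\ell$ for an arbitrary permutation $\sigma$ of $[2q]$ in $o(\log q)$ rounds. Indeed, $q/2$ has $O(1)$ digits in base $\ell$, so $O(1)$ such calls and compositions give $\sigma_0^{q/2}$.

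Consider the layered graph on $\{0,\dots,\ell\}\times[2q]$ with edges from $(j,a)$ to $(j+1,\sigma(a))$. It consists of $2q$ disjoint paths, and we need to label them. One *trial* works as follows.

1. **Table, independent of $\sigma$.** Sample $\eta$, the sprinkled points outside the regions $R(A,B)$ with $A,B\in\Omega$, the multigraph $G_0$, and $m'\sim\text{Poisson}(m)$. Abort if $\eta$ fails Proposition 3.3 or if $m'\notin[2q,8q]$. Sample $m'-2q$ dummy wires, a bead for every $(j,a)$, and a link for every pair $(j,a),(j+1,a')$. Represent each edge $AB$ of any of these objects by a fresh uniform point of $R(A,B)$.
2. **Selection.** Keep only the links with $a'=\sigma(a)$, together with all the other sampled points. Call the resulting set $\tilde X$. Abort if it has more than $2\lambda_cV$ points.
3. **Clustering.** Shuffle and rescale $\tilde X$, and run $\mathcal A$. Label $(j,a)$ with the output label of a fixed point in the first cluster of its bead.
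4. **Check.** Accept the trial if the labels agree across every edge of the layered graph.

Apart from $\mathcal A$, a trial takes $O(1)$ rounds on polynomially many machines.

For every fixed $\sigma$, the $2q$ paths and the dummies give $m'$ independent wires. By Proposition 3.4, $\tilde X$ is within distance $o(1)$ of the Poisson process $X$. Given its size $n$, that process is a uniform sample. So $\mathcal A$ is correct with probability at least $p-o(1)$.

W.h.p. $n=(\lambda_c-\delta/w)V+O(V^{0.6})$. In our units $r_c=(\lambda_cV/n)^{1/d}$, so $r_c-1$ has order $\delta/w\gg n^{-1/4}$. By Lemma 2.3, w.h.p. the $k_n$-SLC keeps adjacent points together, and therefore keeps every wire in one cluster. W.h.p. each cluster also has at most $n^{0.67}$ points, and so contains at most $bn^{0.67}$ wires. This is $o(m)$, since $d\ge20$ gives $m\ge V^{0.685}$. The wires are exchangeable, so any two given wires lie in different clusters w.h.p.

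Thus, for any two paths, a trial is accepted and separates them with probability at least $p-o(1)$. An accepted trial never splits a path. Run $O(\log q)$ independent trials in parallel. W.h.p. two vertices have the same labels in all accepted trials exactly when they lie on the same path. Sorting by these label vectors matches $(0,a)$ with every $(j,\sigma^j(a))$. This contradicts Conjecture 3.1. ∎

### 3.5 Hardness in Euclidean space

**Corollary 3.7.** *Assume Conjecture 3.1. For every $\alpha<1$ there are a constant $D$, a fixed distribution on $\mathbb R^D$ and a sequence $k_n$ with the following property. No $o(\log n)$-round algorithm with memory $n^\alpha$ computes the $k_n$-SLC of $n$ independent samples under $\ell_2$ with probability bounded away from zero.*

*Proof.* Fix $d\ge d_0$ with $\alpha<1-6/d$. The vector of the first $6d$ moments of a standard Gaussian lies in the interior of the convex hull of the moment curve. It is therefore a strictly positive combination of finitely many points of the curve with parameters in $a^{-1}\mathbb Z$, for some integer $a$. We may include the parameters $0$ and $1/a$.

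Scale this measure by $a$ and take its $d$-fold product $(c_\kappa)_{\kappa\in\mathbb Z^d}$. Define $\Phi(x)=(\sqrt{c_\kappa}\,e^{2\pi i\kappa\cdot x})_\kappa$. The support of $c$ is finite and contains the unit vectors, so $\Phi$ is a bi-Lipschitz map from the torus to some $\mathbb R^D$. The matching moments give
$$\|\Phi(x+u)-\Phi(x)\|^2=2-2e^{-2\pi^2a^2|u|^2}+O(|u|^{6d}).$$
For $|u|=O(r_c)$ the error is $O(n^{-6})$, while w.h.p. all squared distances differ by at least $n^{-5}$. So $\Phi$ preserves the order of the distances up to $r_c$ and keeps them below all others. By Lemma 2.3 it preserves the $k_n$-SLC. Take the image of the uniform distribution under $\Phi$ and apply Theorem 3.2. ∎

## 4 Percolation details and analysis

It remains to prove Lemma 2.2. Write $C_\infty$ and $\tau_\infty$ for the cluster and the connection probability in $\mathbb R^d$. We use the following output of the lace expansion.

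**Theorem 4.1** ([HHLM19, Theorem 1.3]; [DL25, (1.15) and Lemma 1.7]). *For all sufficiently large $d$, uniformly in $\lambda_c/2\le\lambda<\lambda_c$, we have $\mathbb E|C_\infty|=1+\lambda\int\tau_\infty=\Theta(\chi)$. Moreover $\lambda\tau_\infty=J+J*\lambda\tau_\infty$ for an even function $J$ with*
$$\int(1+|x|^2)|J|=O(1),\qquad \hat J(0)\le1,\qquad \hat J(0)-\hat J(\kappa)=\Omega(\min(|\kappa|^2,1)).$$

It follows that $1+\lambda\hat\tau_\infty(\kappa)=1/(1-\hat J(\kappa))=O(1+|\kappa|^{-2})$, and that $\hat\tau_\infty(0)-\hat\tau_\infty(\kappa)=O(\chi^2|\kappa|^2)$. Fatou's lemma gives
$$\int|x|^2\tau_\infty(x)\,dx=O(\chi^2).\tag{4.1}$$

We also use the *cluster density*. In either space, the cluster of the origin equals a given connected set $A=\{0,x_1,\dots,x_j\}$ with density $\lambda^je^{-\lambda\operatorname{vol}U(A)}/j!$.

### 4.1 Sizes and diameters

We couple the two spaces as in [HH07]. Explore $C$ one point at a time, lifting each new point next to the lift of its parent. The newly examined regions are disjoint on the torus, so their lifts are disjoint and can be read from one Poisson process in $\mathbb R^d$. Thus $C$ lifts into $C_\infty$, and $\tau$ is at most the periodization of $\tau_\infty$.

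It therefore suffices to prove (a)–(c) for $C_\infty$. The statements about all clusters then follow from the Mecke formula.

*Proof of (a).* This is the tree-graph inequality [AN84]. A minimal tree joining the origin to $j$ points has at most $2j-1$ internally disjoint branches, and there are $O(1)$ shapes. By BK and Mecke, each branch contributes $\lambda\int\tau_\infty=O(\chi)$. ∎

*Proof of (b).* We change the intensity, in the spirit of [N86, H22]. For large $z$, put
$$\gamma=1/\log z,\qquad u=(z\log z)^{-1/2},\qquad \lambda_-=\lambda-u,\qquad\lambda_+=\lambda+u(1-\gamma)/\gamma.$$
Then $(1-\gamma)\lambda_-+\gamma\lambda_+=\lambda$, and Taylor expansion gives $\lambda_-^{1-\gamma}\lambda_+^\gamma\ge\lambda e^{-O(1/z)}$. Applying Hölder's inequality to the cluster density, and then Markov's inequality,
$$\Pr\nolimits_\lambda[z\le|C_\infty|<2z]\le O(1)\Pr\nolimits_{\lambda_-}[|C_\infty|\ge z]^{1-\gamma}\le O\big((uz)^{\gamma-1}\big)=O\Big(\sqrt{\tfrac{\log z}{z}}\Big).$$
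Summing over dyadic ranges bounds the tail by the same quantity, and summing the tail gives (b). The event $|C_\infty|\ge z$ is local, so the bound extends to $\lambda_c$ by continuity. ∎

*Proof of (c).* Let $\tau^{(i)}(x)$ be the probability of a connection from $0$ to $x$ with at most $i\ge2$ edges. Such a path survives thinning at rate $1/i$ with probability at least $1/4$. So (4.1), at intensity $\lambda_c(1-1/i)$, gives $\int|x|^2\tau^{(i)}=O(i^2)$.

We now use the averaging idea of [GRR70]. Define the *energy* of a path $y_1,\dots,y_p$ as
$$\mathcal E=\sum_{a<a'}\frac{|y_a-y_{a'}|^2}{(a'-a)^2}.$$
By Jensen's inequality, the means of its first $2^i$ points and of its first $\min(2^{i+1},p)$ points differ by at most $\sqrt{8\mathcal E}$. Doing this from both ends gives $|y_1-y_p|^2=O(\mathcal E\log^2(2p))$.

By (a) we may assume $|C_\infty|\le w\chi^2$. Fix $j$, and suppose that the diameter exceeds $\sqrt{w\chi}$. Then a simple path from the origin contains $j$ disjoint subpaths, avoiding the origin, each with displacement at least $\sqrt{w\chi}/(3j)$. The product of their energies is $\Omega(w\chi/\log^2L)^j$.

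Expand this product, rounding index gaps up to powers of two $i_1,\dots,i_j\in[2,L^{O(1)}]$. It is at most the sum of $\prod_a4|u_a-v_a|^2/i_a^2$ over all such powers and all distinct points $u_1,v_1,\dots,u_j,v_j$ with disjoint connections
$$0\leftrightarrow u_1\leftrightarrow v_1\leftrightarrow u_2\leftrightarrow\dots\leftrightarrow v_j,$$
where the connection from $u_a$ to $v_a$ has at most $i_a$ edges. By BK and Mecke, this sum has mean $O(\chi\log L)^j$. The probability of a large diameter is therefore $O(\log^3L/w)^j$ for every fixed $j$. ∎

### 4.2 Estimates on the torus

*Proof of (d).* Let $\varphi$ be the indicator of the unit ball, and let $\bar\tau$ be the periodization of $\varphi+\lambda\varphi*\tau_\infty$. By considering the first step of a path, $\bar\tau$ dominates the periodization of $\tau_\infty$, and hence $\tau$. Fourier inversion gives
$$\sup\bar\tau^{*j}\le\frac1V\sum_{\kappa\in(2\pi/L)\mathbb Z^d}\big|\hat\varphi(\kappa)(1+\lambda\hat\tau_\infty(\kappa))\big|^j .$$
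The term $\kappa=0$ is $O(\chi^j)$. The terms with $0<|\kappa|\le1$ are $O(|\kappa|^{-2j})$ and sum to $O(L^{2j}+V)$. The remaining terms sum to $O(\sum|\hat\varphi|^2)=O(V)$ by Parseval's identity. ∎

*Proof of (e).* Call two points of $C_\infty$ *partners* if their difference is within distance 2 of $L\mathbb Z^d\setminus\{0\}$. On clusters without partners, projection to the torus is injective and preserves the cluster density. So it suffices to show that $\mathbb E[|C_\infty|;\text{ partners exist}]=o(\chi)$. By Mecke and translation invariance, this is at most $\mathbb E[|C_\infty|^2;\ 0\text{ has a partner}]$.

A simple path from $0$ to a partner has at least $L-3$ interior points, so there are $\Omega(L^7)$ ways to choose seven of them. By BK,
$$\Pr[0\text{ has a partner}]=O(L^{-7}\sup\bar\tau^{*8})=O(L^{-7}),$$
since $\chi^8\le V$. By (a), the expectation is $O((w\chi^2)^2L^{-7})+o(1)=O(w^6L)=o(\chi)$. ∎

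## 5 Conclusions

Under the cycle conjecture, the logarithmic round complexity of single linkage already appears on uniform noise in fixed dimension, at the level where the giant cluster is born. It disappears there once a machine can store $n^{1-6/d+\Omega(1)}$ words.

Three cases remain open: the levels $k<k_n$, the cube in place of the torus, and dimensions below $d_0$. Percolation heuristics suggest the same threshold for all $d>6$. For $d\le6$ they suggest constant rounds for every $\alpha>0$, but a proof seems to need much better control of critical clusters in those dimensions.
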